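# Online Learning and Decision-Making with Sparse Covariates and No Eigenvalue Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sparse generalized linear models in which each user activates at most $k$ covariates out of an arbitrarily large vocabulary, as in search advertising. Rare or strongly correlated covariates make the usual restricted eigenvalue condition fail in this setting. We show that no such condition is needed. For an $s$-sparse parameter and any adaptive sequence of $T$ users, we give a polynomial-time forecaster with cumulative squared error $(ks\log T)^{O(\sqrt k)}$. A second version has error polynomial in $k$, $s$ and $\log T$, and runs in time $k^{s}\operatorname{poly}(T,k)$. Neither the error nor the running time depends on the dimension or on any condition number. The resulting contextual bandit algorithm has regret $\sqrt T$ up to logarithmic factors for fixed $k$ and $s$. This order in $T$ is optimal even when the best decision is always separated from the others by a constant gap.

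## 1. Introduction

Many high-dimensional data sets consist of short records over a large vocabulary. A search query contains a few words out of hundreds of thousands, and a shopping basket contains a few products out of millions. A decision-maker who personalizes decisions on such data faces two kinds of sparsity: few covariates influence the reward, and few covariates are nonzero for any one user.

Wang, Wei and Yao (2018) use the first kind of sparsity to design a bandit algorithm for generalized linear models, with search advertising as their main example. Their analysis assumes a restricted eigenvalue condition. They note that their assumptions may fail on their advertising data, which contain 169,744 distinct queries and are used over a horizon of 5,000 users. The difficulty is structural. For indicator covariates, the restricted eigenvalue tends to zero with the frequency of the rarest significant covariate. It also tends to zero when two significant words almost always occur together.

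Without an eigenvalue condition, one can search over supports in time about $d^s$, where $d$ is the dimension, and obtain logarithmic cumulative prediction error. Alternatively, one can use a standard convex method and obtain a bound of order $\sqrt T$. For general covariates there is evidence that some gap between efficient and inefficient methods is unavoidable.

In this paper, we show that the second kind of sparsity can replace the eigenvalue condition. We propose the Frequency-Cut (FC) forecaster. It uses frequent covariates as regressors, treats very rare covariates as contamination, and separates the covariates in between by randomized group testing. A tuning parameter trades time for accuracy. With the link function fixed and the parameter norm polynomially bounded, the two ends of this trade-off compare with the standard methods as follows.

| Method | Cumulative squared error | Running time |
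|---|---|---|
| Aggregation over all supports | $O(s\log(kT))$ | $(kT)^{s}\operatorname{poly}(T,k)$ |
| Online gradient descent | $O(\lVert\beta\rVert_2\sqrt{kT})$ | $O(kT)$ |
| FC forecaster | $(ks\log T)^{O(\sqrt k)}$ | $\operatorname{poly}(T,k)$ |
| FC forecaster | $(ks\log T)^{O(1)}$ | $k^{s}\operatorname{poly}(T,k)$ |

The covariates may be chosen by an adversary who sees the past and knows the parameter. No lower bound on the nonzero coefficients is required. Because the exponent is $\sqrt k$, the polynomial-time bound remains $T^{o(1)}$ for polylogarithmic $s$ and every $k\le(\log T)^{2-\epsilon}$.

We then combine the forecaster with a known exploration rule to obtain the FC-Bandit algorithm. For fixed $k$ and $s$, its regret is $\sqrt T$ up to logarithmic factors. A lower bound shows that the logarithmic regret available under an eigenvalue condition cannot be attained here by any policy.

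## 2. Literature Review

This work is related first to high-dimensional contextual bandits. Bastani and Bayati (2020) and Wang et al. (2018) obtain polylogarithmic regret under margin and eigenvalue conditions. Later work sharpens the rates or weakens the assumptions (Ariu et al. 2022, Lee et al. 2025, Liu and Song 2025), but retains an eigenvalue or compatibility condition. Foster and Rakhlin (2020), using the exploration rule of Abe and Long (1999), reduce bandits with arbitrary contexts to online regression. With gradient descent, their reduction gives dimension-free regret of order $T^{3/4}$. We use their reduction, and our contribution is the regression algorithm.

The second related literature is sparse regression without design assumptions. Gerchinovitz (2013) proves logarithmic regret for an exponential weighting method that has no known polynomial-time implementation. Adaptive gradient methods exploit sparse covariates (Duchi et al. 2011), but their dimension-free guarantees have order $\sqrt T$. Zhang et al. (2014) and Buhai et al. (2024) give computational lower bounds for ill-conditioned designs. Zhang et al. (2017) prove slow-rate lower bounds for coordinate-separable penalties, including the Lasso and local solutions of the minimax concave penalty.

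The closest positive results are those of Kelner et al. (2023, 2024), which cover Gaussian designs with a few outlying eigenvalues or latent factors. Our designs can have arbitrarily many degenerate directions at arbitrarily many scales. Our model is a noisy, real-valued analogue of the infinite attribute model of Blum (1992) and Blum et al. (1995). We know of no earlier polynomial-time algorithm with polylogarithmic, dimension-free error for all $k$-sparse designs.

Several components of our algorithm are borrowed:

- Adding the current predictor as a covariate and repeating appears in Kelner et al. (2023).
- Chaining online weak learners is online boosting (Beygelzimer et al. 2015), and learners that act on a subset of rounds are specialists (Freund et al. 1997).
- Our layers are in the spirit of Auer (2002), and our bundles imitate the spanner bundles of Koutis (2014).
- Our masks use random separation (Cai et al. 2006).

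The main new ingredient is Proposition 4. It shows that a small family of specialists always contains one that correlates with the current error.

## 3. Model Settings

Users arrive at times $t=1,\dots,T$. In the prediction problem, the decision-maker observes a covariate vector $x_t$, announces a forecast $z_t$ of $u_t=x_t^\top\beta$, and then observes a reward $r_t\in[0,1]$. Let $\mathcal H_t$ contain everything up to and including $x_t$, together with the forecaster's random seed. We assume
$$\mathbb E[r_t\mid\mathcal H_t]=\mu(u_t)$$
for a known link function $\mu$. The vector $x_t$ may depend in any way on the past, on the seed and on the fixed unknown parameter $\beta$.

In the bandit problem there are $K$ decisions, with parameters $\beta_1,\dots,\beta_K$. After observing $x_t$, the decision-maker selects a decision $\pi_t$ and receives a reward in $[0,1]$ with conditional mean $\mu(x_t^\top\beta_{\pi_t})$. The expected cumulative regret is
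$$R^C(T)=\mathbb E\sum_{t=1}^T\Big[\max_i\mu(x_t^\top\beta_i)-\mu(x_t^\top\beta_{\pi_t})\Big].$$

We make three assumptions. In the bandit problem, A.2 applies to every $\beta_i$.

**A.1** (Sparse covariates) Each $x_t$ lies in $[-1,1]^d$ and has at most $k$ nonzero entries.

The dimension $d$ may be infinite. Covariates are supplied as lists of nonzero entries, and running time counts arithmetic operations.

**A.2** (Parameter set) The vector $\beta$ has at most $s$ nonzero entries, and $\|\beta\|_2\le b$ with $b\ge1$. Every $u_t$ lies in a known closed interval $I$ that contains $0$.

The bound $b$ enters our results only through its logarithm. Very large coefficients that nearly cancel each other are therefore allowed.

**A.3** (Link function) The function $\mu:I\to[0,1]$ is differentiable, and $0<\alpha\le\mu'\le1$.

This covers the linear model on $I=[0,1]$ and the logistic model on any bounded interval. It implies that $I$ has length at most $1/\alpha$. The numbers $T,k,s,b,\alpha$ are known to the algorithm.

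## 4. FC-Bandit Algorithm

We first explain the obstacle. Suppose we regress on the covariates that occur at least $n_0$ times among $n$ users. There are at most $kn/n_0$ such covariates, so we can count on only about $n_0/k$ users per direction. The omitted significant covariates contaminate up to $sn_0$ users. Contamination can thus exceed the available redundancy by a factor $sk$, whatever $n_0$ is.

We remove this factor by treating a window of intermediate frequencies separately. If a user has at most $c$ covariates in the window, group testing on those covariates costs a factor exponential in $c$. Such a window can be found among any $k/c$ consecutive ones, and moving the threshold that far costs a factor exponential in $k/c$. Balancing the two costs gives the exponent $\sqrt k$.

Fix an integer $2\le c\le k+1$. Put $\bar k=k+1$, $\bar s=s+1$, and
$$L=\Big\lceil\log_2\Big(1+\frac{T^2\bar k(1+b^2)}{\alpha^2}\Big)\Big\rceil,\qquad M=\Big\lceil\frac{32\bar k\bar sL}{\alpha}\Big\rceil,$$
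$$W=M^7,\qquad \Lambda=M^{2c+4},\qquad A=M^{15c+6}.$$
If $T\le\alpha^2A$, the constant forecast $0$ has cumulative squared error at most $A$, and we use it. From now on $T>\alpha^2A$, so that $T>M^{15c+4}$.

The forecaster is a chain of copies of one correction procedure. Each copy receives a baseline forecast $z_t\in I$ and outputs a corrected forecast. It treats the baseline as an additional coordinate, numbered $0$. With $\theta=(-1,\beta)$, the baseline's error is
$$\delta_t=u_t-z_t=(z_t,x_t)^\top\theta.$$
We call coordinate $0$ and the support of $\beta$ *significant*.

### 4.1. Random Masks and Boxes

We label coordinates in order of first appearance and reserve $c$ further private labels for each user. A universe of $U=(\bar k+c)T$ labels suffices. Before the first user arrives, we draw two families of independent random subsets of this universe.

- There are $R=M^{2c+2}$ *boxes*. Each contains each label independently with probability $1/M$.
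- There are $\lceil p^{-s}\rceil M^2$ *masks*. Each contains each label independently with probability $p=\min\{1,c^2/k\}$.

When $c^2\ge k$, every mask is the whole universe and masks can be ignored.

**Proposition 1.** *With probability at least $1-1/T$, both of the following hold.*

*(a) Every set $P$ of at most $2c$ labels is contained in between $\frac12RM^{-|P|}$ and $\frac32RM^{-|P|}$ boxes.*

*(b) Let $S$ and $P$ be any disjoint sets of labels with $|S|\le s$ and $|P|\le k$. Then some mask contains $S$. At least one eighth of the masks that contain $S$ contain fewer than $c(c+1)$ labels of $P$.*

These properties hold for all sets simultaneously, so the adversary may know both families.

### 4.2. Layers, Cuts and Bundles

The following construction is run separately for each mask. The *active* coordinates of user $t$ are coordinate $0$ and those nonzero coordinates of $x_t$ whose labels lie in the mask. Users pass through at most $L$ *layers*. Every user enters the first layer, and each layer forwards some of its users to the next.

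**Levels.** Within a layer, let $n_t(j)$ count the layer's users, up to and including $t$, in which $j$ is active. The *level* of an active coordinate $j$ in user $t$ is $\lfloor\log_Wn_t(j)\rfloor$. If the layer receives $n$ users in total, two facts follow immediately.

- **(F1)** A given coordinate has level at most $a$ in fewer than $W^{a+1}$ users.
- **(F2)** At most $\bar kn/W^{a+1}$ coordinates ever have level above $a$.

**Cuts.** A *cut* is an integer $a\ge c$ with $W^{a+1}\le T$. There are at most $L$ cuts. For any integer $a\ge c$, a user is *admissible at $a$* if at most $c$ of its active coordinates have level exactly $a$.

For a user admissible at a cut $a$, the *window* $P_t$ consists of the labels of these coordinates, padded with private labels to size exactly $c$. The *head* $w_t$ is the vector $(z_t,x_t)$ restricted to the active coordinates of level above $a$. The user is a *member* of box $Z$ at this cut if $P_t\subseteq Z$.

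**Bundles.** For each cut $a$ and box $Z$, the layer keeps a *bundle* of
$$m_a=W^{a+1}/M^{c+2}$$
matrices $G_1,\dots,G_{m_a}$. Each starts as $\rho$ times the identity, where $\rho=1/(T(1+b^2))$.

When a member $t$ arrives, we look for the first $q$ with $w_t^\top G_q^{-1}w_t>1$. If there is one, we add $w_tw_t^\top$ to $G_q$ and say that the user is *absorbed*. Otherwise the user is *covered*.

**Forwarding.** A user is forwarded if, at some cut where it is admissible, it is absorbed in more than a quarter of the boxes of which it is a member. Otherwise it *settles* in the layer.

### 4.3. Correction Procedure

There is one *specialist* for each mask, layer, cut $a$, box $Z$ and label $j$. It is *awake* at time $t$ if user $t$ is a covered member of $Z$ at that layer and cut, and $j$ is active in $t$ with level at most $a+c$. We add one null specialist that is never awake. Let $N$ be the total number of specialists.

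---

**Correction Procedure**

**Require:** baseline forecasts $z_t\in I$. Initialize a vector $g=0$ for every specialist.

**For** $t=1,\dots,T$:

1. Pass user $t$ through the layers of every mask.
2. Each sleeping specialist predicts $h_t=0$. Each awake specialist computes, from its own bundle,
$$v_t=w_t^\top Hg,\qquad H=m_a^{-2}\sum_{q=1}^{m_a}G_q^{-1},$$
and predicts the projection $h_t$ of $v_t$ onto $[-1,1]$.
3. Let $\bar h_t$ be the average of all specialists' predictions, with weights proportional to $\exp\big(-\frac18\sum_{\tau<t}(y_\tau-h_\tau)^2\big)$.
4. Output the projection $z_t'$ of $z_t+\bar h_t$ onto $I$.
5. Observe $r_t$ and set $y_t=r_t-\mu(z_t)$. Each awake specialist adds $(y_t-h_t)w_t$ to its vector $g$.

---

The **FC forecaster** runs $Q=7\Lambda^2L$ copies of this procedure on the same data. The first copy has baseline $0$, and each later copy uses the output of its predecessor as its baseline. Let $\hat z_t$ be the output of the last copy.

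**Theorem 1.** *Under A.1–A.3, for every integer $2\le c\le k+1$, the FC forecaster satisfies*
$$\mathbb E\sum_{t=1}^T(\hat z_t-x_t^\top\beta)^2\le A=\Big\lceil\frac{32(k+1)(s+1)L}{\alpha}\Big\rceil^{15c+6}.$$
*Its running time is $\max\{1,k/c^2\}^{s}\operatorname{poly}(T,k)$, where the polynomial does not depend on $s$, $c$ or $d$. In particular:*

*(i) With $c=\lceil\sqrt{k+1}\rceil$, the time is $\operatorname{poly}(T,k)$ and the error is $(ksL/\alpha)^{O(\sqrt k)}$.*

*(ii) With $c=2$, the time is at most $k^s\operatorname{poly}(T,k)$ and the error is $(ksL/\alpha)^{O(1)}$.*

Theorem 1 also gives a fast rate for ordinary sparse regression.

**Corollary 1.** *Suppose the pairs $(x_t,r_t)$ are iid and satisfy A.1–A.3. Let $\hat\eta(x)$ be the average over $t\le T$ of the forecasts that would have been made for covariate $x$ at time $t$. Then, for an independent covariate $x$ with the same law,*
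$$\mathbb E\big(\hat\eta(x)-x^\top\beta\big)^2\le A/T.$$

We have not optimized the constants in the exponent. For small $k$, an elementary alternative is to partition the sorted supports into products of dyadic intervals that isolate the significant coordinates, with one regression per cell. That partition uses $(O(s\log kT))^k$ cells, so it gives nothing once $k$ is of order $\log T$.

### 4.4. FC-Bandit Algorithm

---

**FC-Bandit Algorithm**

**Require:** one FC forecaster per decision, and $\eta=2\sqrt{T/A}$.

**For** $t=1,\dots,T$:

1. Observe $x_t$. Compute every forecast $\hat z_{t,i}$ without changing the forecasters' states, and set $\hat\mu_i=\mu(\hat z_{t,i})$.
2. Let $\hat\imath$ maximize $\hat\mu_i$. Give each $i\ne\hat\imath$ probability $p_i=1/\big(K+\eta(\hat\mu_{\hat\imath}-\hat\mu_i)\big)$, and give the remaining probability to $\hat\imath$.
3. Draw $\pi_t$ from this distribution, observe $r_t$, and update forecaster $\pi_t$ with $(x_t,r_t)$.

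---

**Theorem 2.** *(a) Under A.1–A.3, the FC-Bandit algorithm satisfies $R^C(T)\le2K\sqrt{AT}$.*

*(b) For every $T\ge K\ge2$ and every policy, there is an instance on which $R^C(T)\ge\sqrt{(K-1)T}/32$. The instance has a linear link, $k=s=2$, $b=1$ and iid covariates, and its best decision always exceeds all others by at least $1/4$.*

The instances in part (b) satisfy the margin condition of Wang et al. (2018). Rare covariates therefore change the optimal order of regret from $\log T$ to $\sqrt T$, and part (a) attains this order in polynomial time up to logarithmic factors.

## 5. Key Steps of Regret Analysis for the FC-Bandit Algorithm

The analysis has four steps. We show that every user settles, that most boxes of a user control contamination at a suitable cut, that some specialist correlates with the error, and that each correction removes a fixed fraction of the excess error. Complete proofs are in the Electronic Companion.

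Throughout, we fix families that satisfy Proposition 1 and consider one copy of the correction procedure. Write $\mathcal E=\sum_{t\le T}\delta_t^2$. The first three steps hold on every sample path, so their definitions may refer to the whole horizon.

### 5.1. Every User Settles

**Proposition 2.** *Each layer forwards at most half of the users it receives. Hence, for each mask, every user settles in one of the $L$ layers.*

### 5.2. Sound Boxes

Fix a mask that contains the labels of all coordinates in the support of $\beta$ that ever appear, and fix one of its layers. For each integer $a\ge c$, make the following definitions.

- $F_a$ is the set of the layer's users that have a significant active coordinate of level below $a$.
- A coordinate is *$a$-marked* if it is significant, or if it has level exactly $a$ in more than $W^a/M^c$ users of $F_a$.
- A user is *$a$-good* if it is admissible at $a$, lies outside $F_a$, and has no $a$-marked coordinate of level $a$.
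- For a cut $a$, a box is *sound* if it contains no significant label and has at most $M^{1-c}W^a=M^{-4}m_a$ members in $F_a$.

By (F1) and a count of pairs (user, active coordinate),
$$|F_a|\le\bar sW^a,\qquad \#\{a\text{-marked coordinates}\}\le\bar s+\bar k\bar sM^c\le M^{c+1}.\tag{1}$$

For a cut $a$ and a box $Z$, put
$$\phi_t=w_t^\top\theta,\qquad \mathcal E_Z=1+\sum_{t\text{ a member of }Z}\delta_t^2.$$
In a sound box, a member outside $F_a$ has all its significant active coordinates in its head, so $\phi_t=\delta_t$. For members in $F_a$, cancellation could make $\phi_t$ much larger than $\delta_t$. The bundles limit this effect for covered users.

**Proposition 3.** *Let $a$ be a cut.*

*(a) At least three quarters of the boxes of which an $a$-good user is a member are sound.*

*(b) For a sound box $Z$, there is a set $\mathcal Q$ of at least $m_a/2$ indices such that the final matrices of its bundle satisfy $\sum_{q\in\mathcal Q}\theta^\top G_q\theta\le\mathcal E_Z$. Moreover,*
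$$\sum_{t\in F_a\text{ covered}}\phi_t^2\le2M^{-4}\mathcal E_Z,\qquad\sum_{t\text{ covered}}\phi_t^2\le2\mathcal E_Z.$$

### 5.3. A Specialist That Correlates with the Error

Let $\bar y_t=\mu(u_t)-\mu(z_t)$, the conditional mean of $y_t$. The *correlation* of a specialist is $\sum_{t\text{ awake}}\bar y_t\phi_t$.

**Proposition 4.** *Let $\mathcal E_1=M^{15c+4}$. If $\mathcal E>\mathcal E_1$, then some specialist, whose mask is as in §5.2 and whose box is sound, has correlation at least $(\mathcal E-\mathcal E_1)/\Lambda$.*

This statement takes the place of the eigenvalue condition. It holds for every sequence of $k$-sparse covariates and every baseline.

### 5.4. Progress of One Correction

Extend $\mu$ continuously by constants outside $I$, and define
$$D(z,u)=\int_u^z\big(\mu(v)-\mu(u)\big)\,dv,\qquad\Phi=2\sum_tD(z_t,u_t),\qquad\Phi'=2\sum_tD(z_t',u_t).$$
By A.3, $\alpha\mathcal E\le\Phi\le\mathcal E$.

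**Proposition 5.** *If each baseline $z_t\in I$ is $\mathcal H_t$-measurable, then*
$$\mathbb E\Phi'\le\mathbb E\Phi+\frac{M^{15c+5}-\mathbb E\Phi}{7\Lambda^2}.$$

Iterating this inequality gives Theorem 1. Theorem 2(a) then follows from a standard inequality for the exploration rule.

## 6. Conclusion

When each user activates few covariates, a sparse generalized linear model can be learned at a fast rate in polynomial time without any eigenvalue, independence or signal-strength assumption. For fixed $k$ and $s$, the resulting bandit algorithm has the optimal order of regret in $T$ up to logarithmic factors.

The result concerns what is computationally possible, and the algorithm as stated is not practical. Its forecasts are not linear in the covariates, so it does not select variables. The analysis also uses correct specification of the model. We have not shown that the exponent $\sqrt k$ is necessary. The main open question is whether polynomial time and error polynomial in $k$, $s$ and $\log T$ can be achieved together.

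## Electronic Companion

**Proof of Proposition 1.** The number of boxes containing a set $P$ with $|P|\le2c$ is binomial with mean $RM^{-|P|}\ge M^2$. By the Chernoff bound, (a) fails for this $P$ with probability at most $2e^{-M^2/12}$.

For (b), fix $S$ and $P$. Let $\lambda\ge M^2$ be the expected number of masks containing $S$. The number of labels of $P$ in one mask has mean and variance at most $c^2$, and is independent of whether the mask contains $S$. By Cantelli's inequality, it is below $c^2+c$ with probability at least $1/2$.

Two Chernoff bounds now show that, except with probability $e^{-\lambda/3}+e^{-\lambda/16}$, at most $2\lambda$ masks contain $S$, and at least $\lambda/4$ of these contain fewer than $c(c+1)$ labels of $P$.

Since $U+1\le2^L$, there are at most $e^{2cL}\le e^M$ sets in (a) and at most $e^{(s+k)L}\le e^M$ pairs in (b). The total failure probability is at most $4e^{M-M^2/16}\le1/T$. ∎

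**Proof of Proposition 2.** Suppose the layer receives $n$ users, and fix a cut $a$. By (F2), all heads lie in a coordinate subspace of dimension $d_a\le\bar kn/W^{a+1}$. Also $\|w_t\|_2^2\le\bar k/\alpha^2$. Each absorption more than doubles $\det(G_q/\rho)$, and
$$\det(G_q/\rho)\le\Big(1+\frac{T\bar k}{\alpha^2\rho}\Big)^{d_a}\le2^{Ld_a}.$$
So each matrix absorbs at most $Ld_a$ users. Over all boxes, the number of absorptions at this cut is at most
$$Rm_aLd_a\le RL\bar kn/M^{c+2}.$$

By Proposition 1(a), a user forwarded because of this cut accounts for at least $RM^{-c}/8$ absorptions. Summing over at most $L$ cuts, the layer forwards at most $8\bar kL^2n/M^2\le n/2$ users. Since $T/2^L<1$, no user leaves the last layer. ∎

**Proof of Proposition 3.** (a) Let $t$ be $a$-good, and choose $Z$ uniformly among the boxes containing $P_t$. The window $P_t$ contains no significant label. By Proposition 1(a), $Z$ contains a given significant label with probability at most $3/M$. It therefore contains some significant label with probability at most $3\bar s/M$.

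Now consider the users $t'\in F_a$ that are admissible at $a$. Each differs from $t$, so $P_{t'}$ can meet $P_t$ only in a coordinate that has level $a$ in both users. No such coordinate is $a$-marked. Hence at most $cW^a/M^c$ of these users have a window that meets $P_t$.

Each remaining $t'$ has $|P_t\cup P_{t'}|=2c$, and is therefore a member of $Z$ with probability at most $3M^{-c}$. By (1), the expected number of members of $Z$ in $F_a$ is at most $(c+3\bar s)W^a/M^c$. Markov's inequality gives
$$\mathbb P(Z\text{ is not sound})\le\frac{3\bar s}{M}+\frac{c+3\bar s}{M}\le\frac14.$$

(b) Let $\mathcal Q$ index the matrices that absorbed no user of $F_a$. A user is absorbed by at most one matrix of the bundle, so $|\mathcal Q|\ge(1-M^{-4})m_a\ge m_a/2$. Every user absorbed by one of these matrices has $\phi_t=\delta_t$. Since $m_a\le T$, we have $m_a\rho\|\theta\|_2^2\le1$. Thus
$$\sum_{q\in\mathcal Q}\theta^\top G_q\theta\le\mathcal E_Z.$$

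A covered user satisfies $w_t^\top G_q^{-1}w_t\le1$ for every $q$. This remains true for the final matrices, because they only increase. Cauchy–Schwarz gives $\phi_t^2\le\theta^\top G_q\theta$, and averaging over $\mathcal Q$ gives $\phi_t^2\le2\mathcal E_Z/m_a$.

There are at most $M^{-4}m_a$ members in $F_a$, which proves the first displayed bound. The other members have $\phi_t=\delta_t$ and contribute at most $\mathcal E_Z$, which proves the second. ∎

**Proof of Proposition 4.** *Step 1: choice of mask.* Call a user *light* for a mask if it has fewer than $c(c+1)$ active coordinates that are not significant. Apply Proposition 1(b), with $S$ the labels in the support of $\beta$ and $P$ the user's other nonzero coordinates. Every user is light for at least one eighth of the masks containing $S$. By averaging, one such mask satisfies
$$\sum_{t\text{ light}}\delta_t^2\ge\mathcal E/8.\tag{2}$$
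We fix this mask.

*Step 2: choice of cut.* Fix a layer. For each of its users, let $a(t)$ be the largest $a\ge c$ at which the user is $a$-good, and set $a(t)=c-1$ if there is none. In an $a$-good user, coordinate $0$ has level above $a$, so $W^{a+1}\le T$. Hence $a(t)$ is well defined, and it is a cut unless it equals $c-1$.

For $a\ge c-1$, let $J_a$ be the set of coordinates that are $a'$-marked for some $a'\in\{a+1,\dots,a+c\}$. By (1), $|J_a|\le M^{c+2}$. We claim:

> **(P)** Every light user $t$ has an active coordinate in $J_{a(t)}$ of level at most $a(t)+c$.

This is immediate if the user has a significant active coordinate of level at most $a(t)+c$. Otherwise, its coordinates at the $c$ levels $a(t)+1,\dots,a(t)+c$ are all insignificant, and there are fewer than $c(c+1)$ of them. The user is therefore admissible at one of these levels, say $a'$, and it lies outside $F_{a'}$. By maximality of $a(t)$ it is not $a'$-good. So it has an $a'$-marked coordinate of level $a'$, which proves (P).

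By (P) and (F1), each layer has at most $M^{c+2}W^{2c}=M^{15c+2}$ light users with $a(t)=c-1$. Since $|\delta_t|\le1/\alpha$, their total squared error over all layers is at most
$$\mathcal E_0:=LM^{15c+2}/\alpha^2\le\mathcal E_1/1024.\tag{3}$$

*Step 3: summing correlations.* Fix a layer, a cut $a$ and a sound box $Z$. The correlations of the specialists with $j\in J_a$ add up to
$$\sum_{t\text{ covered}}\nu_t\bar y_t\phi_t,$$
where $\nu_t\in[0,\bar k]$ counts the active coordinates of $t$ that lie in $J_a$ and have level at most $a+c$.

For $t\notin F_a$, A.3 gives $\bar y_t\phi_t=\bar y_t\delta_t\ge\alpha\delta_t^2\ge0$. A light user with $a(t)=a$ lies outside $F_a$ and has $\nu_t\ge1$ by (P). For the users in $F_a$, we use $|\bar y_t|\le|\delta_t|$, Cauchy–Schwarz and Proposition 3(b). This gives
$$\sum_{t\text{ covered}}\nu_t\bar y_t\phi_t\ \ge\ \alpha\sum_{\substack{t\text{ covered and light}\\a(t)=a}}\delta_t^2-\sqrt2\,\bar kM^{-2}\mathcal E_Z.\tag{4}$$

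We sum (4) over all layers, cuts and sound boxes. Consider a light user in the layer where it settles, and suppose $a(t)\ge c$. At cut $a(t)$, it is covered in at least three quarters of its boxes. By Proposition 3(a), at least three quarters of its boxes are sound. It is therefore covered in at least $RM^{-c}/4$ sound boxes. By Proposition 2, (2) and (3), the positive terms of (4) add up to at least
$$\frac{\alpha RM^{-c}}4\Big(\frac{\mathcal E}8-\mathcal E_0\Big).$$

At each layer and cut, a user is a member of at most $\frac32RM^{-c}$ boxes. The quantities $\mathcal E_Z$ therefore add up to at most $\frac32L^2RM^{-c}(\mathcal E+M^c)$. The definition of $M$ gives $\frac32\sqrt2\,\bar kL^2M^{-2}\le\alpha/64$. Hence the sum of all the correlations considered is at least
$$\frac{\alpha RM^{-c}}{64}\big(\mathcal E-16\mathcal E_0-M^c\big)\ge\frac{\alpha RM^{-c}}{64}(\mathcal E-\mathcal E_1).$$

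This sum is positive and has at most $L^2RM^{c+2}$ terms. Since $64L^2/\alpha\le M^2$, one term is at least $(\mathcal E-\mathcal E_1)/M^{2c+4}$. ∎

**Proof of Proposition 5.** Let $\gamma=1/(7\Lambda)$ and $\xi_t=r_t-\mu(u_t)$, so that $y_t=\bar y_t+\xi_t$. For every specialist, both the event that it is awake and the value $\phi_t=w_t^\top\theta$ are $\mathcal H_t$-measurable. Define
$$\Xi=\max_{\text{specialists}}\ \sum_{t\text{ awake}}\Big(-2\gamma\xi_t\phi_t-\frac{\gamma^2\phi_t^2}2\Big).$$
The null specialist gives $\Xi\ge0$. Given $\mathcal H_t$, the variable $\xi_t$ has mean zero and lies in an interval of length one. By Hoeffding's lemma, the exponential of each sum has expectation at most one. Jensen's inequality then gives $\mathbb E\Xi\le\ln N$. Also, $N\le1+\lceil p^{-s}\rceil M^2L^2RU$ implies $\ln N\le M^2$.

Suppose $\mathcal E>\mathcal E_1$, and take the specialist of Proposition 4. By (F1) it is awake at most $W^{a+c+1}=M^{8c+2}m_a$ times. Apply Lemma 1 of the Appendix with $\vartheta=\gamma\theta$, together with Proposition 3(b):
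$$
\begin{aligned}
\sum_t\big[(y_t-h_t)^2-y_t^2\big]
&\le\sum_{t\text{ awake}}\big(\gamma^2\phi_t^2-2\gamma y_t\phi_t\big)+4\gamma^2\mathcal E_Z+4M^{8c+2}\\
&\le-2\gamma\sum_{t\text{ awake}}\bar y_t\phi_t+\frac32\gamma^2\sum_{t\text{ awake}}\phi_t^2+4\gamma^2\mathcal E_Z+4M^{8c+2}+\Xi\\
&\le-\frac{2\gamma(\mathcal E-\mathcal E_1)}\Lambda+7\gamma^2(\mathcal E+1)+4M^{8c+2}+\Xi\\
&=\frac{2\mathcal E_1+1-\mathcal E}{7\Lambda^2}+4M^{8c+2}+\Xi.
\end{aligned}
$$
If $\mathcal E\le\mathcal E_1$, the last expression is nonnegative, so the null specialist satisfies the same bound.

For $y\in[-1,1]$, the map $h\mapsto e^{-(y-h)^2/8}$ is concave on $[-1,1]$. The exponentially weighted average therefore has cumulative square loss at most $8\ln N$ above that of the best specialist, on every path (Cesa-Bianchi and Lugosi 2006, §3.3). Taking expectations,
$$\mathbb E\sum_t\big(\bar h_t^2-2\bar y_t\bar h_t\big)\le\frac{2\mathcal E_1+1-\mathbb E\mathcal E}{7\Lambda^2}+5M^{8c+2}\le\frac{M^{15c+5}-\mathbb E\mathcal E}{7\Lambda^2}.\tag{5}$$
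The last step uses $\Lambda^2M^{8c+2}=M^{12c+10}\le\mathcal E_1$, which holds because $c\ge2$, and $M\ge38$.

Projecting $z$ onto $I$ does not increase $D(z,u_t)$, and $\mu$ is 1-Lipschitz. Hence
$$2D(z_t',u_t)\le2D(z_t+\bar h_t,u_t)\le2D(z_t,u_t)-2\bar y_t\bar h_t+\bar h_t^2.$$
Summing over $t$ and using (5) and $\Phi\le\mathcal E$ completes the proof. ∎

**Proof of Theorem 1.** Condition on families that satisfy Proposition 1. The first baseline has $\Phi\le T/\alpha^2$. The output of each copy is $\mathcal H_t$-measurable and lies in $I$, so Proposition 5 applies to every copy. The final value $\Phi_Q$ satisfies
$$\mathbb E\Phi_Q\le M^{15c+5}+\Big(1-\frac1{7\Lambda^2}\Big)^Q\frac T{\alpha^2}\le M^{15c+5}+1.$$
The expected squared error is at most $1/\alpha$ times this. The event that Proposition 1 fails contributes at most $(1/T)(T/\alpha^2)$. The total is at most $M^{15c+6}$.

For the running time, recall that $M^{15c+4}<T$. The numbers of copies, layers, cuts and boxes are each $O(T)$, and so is the size of every bundle. Vectors and matrices have dimension $U\le2\bar kT$. There are at most $2p^{-s}M^2$ masks, and the work for each is polynomial in $T$ and $k$. ∎

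**Proof of Corollary 1.** The forecaster's state before time $t$ is independent of $x_t$. Its expected squared error at an independent covariate $x$ therefore equals its expected squared error at time $t$. Average over $t$, and apply Jensen's inequality and Theorem 1. ∎

**Proof of Theorem 2.** (a) The users assigned to decision $i$, in order of arrival, form an adaptive sequence for the prediction problem with parameter $\beta_i$. This is because each assignment is made before its reward is drawn. Extend the sequence to length $T$ with zero covariates and rewards of mean $\mu(0)$. By Theorem 1 and $\mu'\le1$,
$$\mathbb E\sum_t\big(\mu(\hat z_{t,\pi_t})-\mu(x_t^\top\beta_{\pi_t})\big)^2\le KA.$$
Lemma 2 of the Appendix now gives $R^C(T)\le2KT/\eta+\eta KA/2=2K\sqrt{AT}$.

(b) Let $n=\lceil\sqrt{T/(K-1)}\rceil$ and $d=n+1$. Take $x_t=e_d+e_{j_t}$, with $j_t$ iid uniform on $\{1,\dots,n\}$, and let rewards be Bernoulli. In the base instance, $\beta_1=e_d/2$ and $\beta_i=e_d/4$ for $i\ge2$.

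If the regret in the base instance is at least $(K-1)n/32$, we are done. Otherwise, the expected number of plays of decisions $i\ge2$ is below $(K-1)n/8$. So there is a pair $(i,j)$, with $i\ge2$, for which the event $B$ that decision $i$ is ever played when $j_t=j$ has probability at most $1/8$.

Form a second instance by adding $e_j/2$ to $\beta_i$. The laws of the two histories agree on $B^c$. Let $V$ be the number of times $j_t=j$. It is binomial with mean $\lambda=T/n\ge1$, so $\mathbb EV^2\le2\lambda^2$. In the base instance, Cauchy–Schwarz gives $\mathbb E[V\mathbf 1_B]\le\lambda/2$. The regret in the second instance is therefore at least
$$\frac14\mathbb E[V\mathbf 1_{B^c}]\ge\frac T{8n}\ge\frac{\sqrt{(K-1)T}}{16}.$$
Both instances have the stated properties. ∎

### Appendix: Supplemental Lemmas and Proofs

The first lemma adapts the usual analysis of online learning with a time-varying quadratic regularizer (see Orabona et al. 2015). The specialist averages the inverses of the bundle's matrices, so the bound needs only half of those matrices to be uncontaminated.

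**Lemma 1.** *Consider a specialist that is awake $n$ times and whose bundle has final matrices $G_1,\dots,G_m$. For every vector $\vartheta$ and every set $\mathcal Q$ of at least $m/2$ indices,*
$$\sum_{t\text{ awake}}\big[(y_t-h_t)^2-(y_t-w_t^\top\vartheta)^2\big]\le4\sum_{q\in\mathcal Q}\vartheta^\top G_q\vartheta+\frac{4n}m.$$

**Proof.** Let $\varepsilon_t=y_t-h_t\in[-2,2]$. Since $h_t$ is the projection of $v_t$ onto an interval containing $y_t$, we have $\varepsilon_t(v_t-h_t)\le0$. By convexity, each summand is at most $2\varepsilon_t(w_t^\top\vartheta-v_t)$.

The matrix $H$ never increases, and $w_t^\top Hw_t\le1/m$ whenever the user is covered. Hence $g^\top Hg$ increases by at most $2\varepsilon_tv_t+4/m$ at an awake time, and does not increase at other times. With $g$ and $H$ denoting final values, the left side of the lemma is at most
$$2\vartheta^\top g-g^\top Hg+4n/m.$$

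Put $\lambda=m^2/|\mathcal Q|$. Averaging the inequality $2\vartheta^\top g\le\lambda\vartheta^\top G_q\vartheta+g^\top G_q^{-1}g/\lambda$ over $q\in\mathcal Q$ gives
$$2\vartheta^\top g\le\frac{m^2}{|\mathcal Q|^2}\sum_{q\in\mathcal Q}\vartheta^\top G_q\vartheta+g^\top Hg.$$
Since $m/|\mathcal Q|\le2$, the lemma follows. ∎

The second lemma is due to Foster and Rakhlin (2020), up to constants. We include its short proof.

**Lemma 2.** *Let $p_1,\dots,p_K$ be the probabilities in Step 2 of the FC-Bandit algorithm. For any real numbers $\mu_1,\dots,\mu_K$,*
$$\max_i\mu_i-\sum_ip_i\mu_i\le\frac{2K}\eta+\frac\eta2\sum_ip_i(\hat\mu_i-\mu_i)^2.$$

**Proof.** Let $i^*$ maximize $\mu_i$, and put $\Delta_i=\hat\mu_{\hat\imath}-\hat\mu_i$. Since $p_{\hat\imath}\ge1/K$, we have $1/p_i\le K+\eta\Delta_i$ for every $i$. The left side equals
$$\big[(\mu_{i^*}-\hat\mu_{i^*})-\Delta_{i^*}\big]+\sum_ip_i\Delta_i+\sum_ip_i(\hat\mu_i-\mu_i).$$
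The first term is at most
$$\frac\eta4p_{i^*}(\hat\mu_{i^*}-\mu_{i^*})^2+\frac1{\eta p_{i^*}}-\Delta_{i^*}\le\frac\eta4p_{i^*}(\hat\mu_{i^*}-\mu_{i^*})^2+\frac K\eta.$$
The second is at most $(K-1)/\eta$. The third is at most $\frac\eta4\sum_ip_i(\hat\mu_i-\mu_i)^2+1/\eta$. Adding the three bounds proves the lemma. ∎
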